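# THE CRITICAL WINDOW FOR COPOSITIVITY IN TWO RANDOM MATRIX MODELS

Claude

*Autonomous unpublished manuscript*

Let $D=I+rA$, where $A$ is a random matrix of order $n$ with zero diagonal and off-diagonal entries of variance $1/(n-1)$. We determine the probability that $D$ is not copositive when

(a) the entries of $A$ are independent and symmetrically distributed, with uniformly bounded standardized moments of each order, or

(b) the off-diagonal parts of the columns of $A$ are independent and uniform on the unit sphere.

In both cases it is $\Phi(2\sqrt n\,(r-1))+o(1)$, where $\Phi$ is the standard normal distribution function. Case (b) with $r=1$ was proposed by Murty and Kabadi, who expected copositivity to be rare. Its probability in fact tends to $1/2$. Case (a) rests on a central limit theorem, with exact centering, for the maximum of a non-Gaussian random quadratic form over nonnegative unit vectors.

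*Key words:* Copositive matrices, local minimum, random quadratic programs, nonnegative principal component analysis, universality.

## 1. Introduction

Consider the quadratic program

$$\begin{aligned}&\text{minimize}\quad x^{\mathrm T}Dx\\&\text{subject to}\quad x\ge 0,\end{aligned}\tag{1}$$

and the unconstrained minimization of $h(u)=(u_1^2,\dots,u_n^2)D(u_1^2,\dots,u_n^2)^{\mathrm T}$. The origin is a local minimum of either problem iff $D$ is copositive. Murty and Kabadi [12] proved that recognizing matrices which are not copositive is NP-complete.

Their paper ends by asking for the probability $q$ that the origin is not a local minimum, when $D$ has unit diagonal and symmetrically distributed off-diagonal entries. They give two examples: independent entries uniform on $[-1,1]$, and columns whose off-diagonal parts are uniform on the unit sphere. They expected $q$ to be close to 1.

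We insert a scale parameter and ask a finer question. *For what sizes of the off-diagonal entries is the outcome in doubt, and does this range depend on their distribution?* Write $D=I+rA$, where $r>0$ and $A$ has zero diagonal. We study two models.

**Model I.** The variables $\sqrt{n-1}\,A_{ij}$, $i\ne j$, are independent and symmetric about 0, with variance 1. For each $p$, their $p$th absolute moments are bounded independently of $n,i,j$. They need not be identically distributed.

**Model S.** The off-diagonal parts of the columns of $A$ are independent and uniform on the unit sphere of $\mathbb R^{n-1}$.

We prove that in both models, as $n\to\infty$,

$$q=\Phi\big(2\sqrt n\,(r-1)\big)+o(1)\quad\text{uniformly in } r>0. \tag{2}$$

The first example of [12] is Model I with $r^2=(n-1)/3$, so $q\to1$, as expected. The second is Model S with $r=1$. It lies at the center of a window of width $n^{-1/2}$, and $q\to1/2$.

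To study (2), put $X=-\sqrt{(n-1)/2}\,(A+A^{\mathrm T})$ and

$$\lambda(X)=\max\{x^{\mathrm T}Xx:\ x\ge0,\ |x|=1\}. \tag{3}$$

The off-diagonal entries of $X$ have variance 1, and

$$D\text{ is not copositive}\iff \lambda(X)>\sqrt{2(n-1)}\,/r. \tag{4}$$

Problem (3) is known as nonnegative principal component analysis. The closest earlier result we know is that of Montanari and Richard [11], who showed that $\lambda(X)=\sqrt{2n}+o(\sqrt n)$ for Gaussian matrices. This places the Gaussian threshold at $r=1$, but says nothing about what happens there. We need $\lambda(X)$ to within $o(1)$ in distribution, for matrices that are not Gaussian. We show that $\lambda(X)-\sqrt{2n}$ converges in distribution to $N(0,1/2)$.

Central limit theorems for related Gaussian spin glass models, centered at their expectations, were obtained by Chen, Dey and Panchenko [7] and by Chen and Sen [8]. We borrow their plan of combining Stein's method with the overlap of two correlated systems. The usual passage to other distributions, by replacing entries one at a time [5], loses a power of $n$, so it cannot locate the window. We locate it by playing the normal shape of the limit against a sign counting bound. Other work on random copositivity concerns the volume of the copositive cone [10] and the sparsity of minimizers over the simplex [9].

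We use the following notation.

- $|\cdot|$, $\|\cdot\|_\infty$, $\|\cdot\|$: the Euclidean, maximum and operator norms.
- $X_J$: the principal submatrix of $X$ on the index set $J$.
- $\ell(X_J)$: its largest eigenvalue, with $\ell(X_\emptyset)=0$.
- $v_J$: a corresponding unit eigenvector, extended by zeros.
- $S$: a uniformly random subset of $\{1,\dots,n\}$, independent of everything else.
- GOE: a symmetric matrix with independent centered normal entries, of variance 1 above the diagonal and 2 on it.
- $\Rightarrow$: convergence in distribution.
- $C$: a constant depending only on the moment bounds.

## 2. Sign changes alone leave a factor of two

In this section $X$ is a random symmetric matrix with zero diagonal. Call it *sign invariant* if $\Sigma X\Sigma$ has the law of $X$ for every diagonal matrix $\Sigma$ with diagonal entries $\pm1$. This holds in both models. Call it *nondegenerate* if almost surely, for every nonempty $J$, the eigenvalue $\ell(X_J)$ is simple and $(Xv_J)_j\ne0$ for all $j\notin J$.

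The next two lemmas are elementary tools, for which we claim no novelty. The first is a sign count of the kind used in geometric probability [15], linear programming [1] and ecology [13]. The second is a form of the reverse Sauer inequality [4].

**Lemma 1.** *Let $X$ be sign invariant and nondegenerate, and let $\Gamma\subset\mathbb R^3$ be a Borel set. The probability that some local maximizer $x$ in* (3) *has $(|\operatorname{supp}x|,\ x^{\mathrm T}Xx,\ \|x\|_\infty)\in\Gamma$ is at most*

$$2\,\mathbb P\big(S\neq\emptyset,\ (|S|,\ \ell(X_S),\ \|v_S\|_\infty)\in\Gamma\big).$$

**Proof.** A local maximizer $x$ with support $J$ locally maximizes the Rayleigh quotient of $X_J$, so $x=\pm v_J$. The first order conditions give $(Xx)_j\le0$ for $j\notin J$. Hence the following event $E_J$ occurs: one of the vectors $v=\pm v_J$ is positive on $J$ and has $Xv$ negative off $J$.

Replacing $X$ by $\Sigma X\Sigma$ replaces $v$ and $Xv$ by $\Sigma v$ and $\Sigma Xv$. So at most two of the $2^n$ choices of $\Sigma$ put $\Sigma X\Sigma$ in $E_J$. The triple $(|J|,\ell(X_J),\|v_J\|_\infty)$ is the same for all $\Sigma$. Thus the probability that $E_J$ occurs and this triple lies in $\Gamma$ is at most $2^{1-n}$ times the probability that the triple lies in $\Gamma$. Sum over $J$. □

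**Lemma 2.** *If $X$ is sign invariant, then $\mathbb P(\lambda(X)>s)\ge\mathbb P(\ell(X_S)>s)$ for all $s$.*

**Proof.** Since $\lambda(X)\ge0$, we may take $s\ge0$. Fix $X$. For a product $K=K_1\times\dots\times K_n$ of subsets of $\mathbb R$, let $\chi(K)$ be 1 if some $x\in K$ has $x^{\mathrm T}Xx>s|x|^2$, and 0 otherwise. With all factors but one fixed,

$$\chi(\dots,\mathbb R_+,\dots)+\chi(\dots,\mathbb R_-,\dots)\ \ge\ \chi(\dots,\mathbb R,\dots)+\chi(\dots,\{0\},\dots).$$

Indeed, the larger term on the left equals the first on the right, and the smaller is at least the second. Applying this in each coordinate in turn, the average of $\chi$ over orthants is at least its average over coordinate subspaces. Now take expectations. □

**Example 1.** Let $X=\sigma\sigma^{\mathrm T}-I$, where $\sigma$ is a uniformly random sign vector, with $k$ positive entries. This matrix is sign invariant and nondegenerate. Here $\ell(X_S)=|S|-1$ for $S\ne\emptyset$, which is asymptotically normal. But $\lambda(X)=\max(k,n-k)-1$, with the same normalization, tends to the absolute value of a normal variable.

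So the factor 2 in Lemma 1 can be attained. In our models at $r=1$, arguments of this kind cannot distinguish $q\to1/2$ from $q\to1$. The following sections remove the factor.

## 3. Does the optimum value have normal fluctuations?

Call $X$ a *sign-symmetric Wigner matrix* if it is symmetric with zero diagonal, and the entries $X_{ij}$, $i<j$, are independent and symmetric about 0, with variance 1 and with $\mathbb E|X_{ij}|^p\le C_p$ for all $p$. Model I gives such a matrix.

In this section $X$ is a sign-symmetric Wigner matrix whose entries have densities. It is then nondegenerate. First, the discriminant of the characteristic polynomial of $X_J$ is a nonzero polynomial in the entries, as the adjacency matrix of a path shows. Second, for $j\notin J$ the $j$th row is independent of $X_J$.

We use eigenvalue rigidity and eigenvector delocalization in the following form [3, Theorems 2.9 and 2.10]. For a sign-symmetric Wigner matrix or a GOE of order $m$, and any fixed $\epsilon,K>0$, the top eigenvalue $\ell$ and unit eigenvector $v$ satisfy

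$$|\ell-2\sqrt m|\le m^{-1/6+\epsilon},\qquad \|v\|_\infty\le m^{-1/2+\epsilon} \tag{5}$$

with probability at least $1-m^{-K}$ for large $m$.

Since $|S|$ is binomial, $2\sqrt{|S|}-\sqrt{2n}\Rightarrow N(0,1/2)$. By (5), the same holds for $\ell(X_S)-\sqrt{2n}$. Lemma 1 now gives, for every closed set $\Gamma\subset\mathbb R$,

$$\limsup_{n\to\infty}\ \mathbb P\big(\lambda(X)-\sqrt{2n}\in\Gamma\big)\le\frac2{\sqrt\pi}\int_\Gamma e^{-s^2}\,ds. \tag{6}$$

In particular, $\lambda(X)-\sqrt{2n}$ is tight.

### A restricted problem

Put

$$\delta=n^{-0.49},\qquad \Omega=\{x\ge0:\ |x|=1,\ \|x\|_\infty\le\delta\},\qquad F(X)=\max_{x\in\Omega}x^{\mathrm T}Xx,$$

and let $x(X)$ be the lexicographically first maximizer in $\Omega$. Lemma 1 and (5) show that

$$\mathbb P\big(F(X)=\lambda(X)\big)\to1. \tag{7}$$

Index the independent entries by pairs $e=\{i,j\}$. The function $F$ is $2\delta^2$-Lipschitz in each $X_e$, so the Efron–Stein inequality gives $\operatorname{Var}F\le Cn^2\delta^4=Cn^{0.04}$. Together with tightness and (7), this yields

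$$\mathbb EF=\sqrt{2n}+O(n^{0.02}). \tag{8}$$

### Two correlated problems

Let $X'$ be an independent copy of $X$. For a set $R$ of pairs, let $X^R$ be $X$ with $X_e$ replaced by $X'_e$ for each $e\in R$.

For standard normal variables $\xi,\xi'$ with correlation $s\in[0,1]$, let

$$f(s)=2\,\mathbb E[\xi_+\xi'_+]=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{\pi}.$$

Then $f(0)=1/\pi$, $f(1)=1$, and $f'(s)=1-(\arccos s)/\pi\in[0,1]$. So for $0<t<1$, the map $\alpha\mapsto f(t\alpha)$ is a contraction of $[0,1]$. Its fixed point $\alpha_t$ satisfies

$$|\alpha-f(t\alpha)|\ge(1-t)|\alpha-\alpha_t|\qquad(0\le\alpha\le1). \tag{9}$$

**Lemma 3.** *Fix $0<t<1$, and let $R$ contain each pair independently with probability $1-t$, independently of $X,X'$. Then*

$$\mathbb E\big(\langle x(X),x(X^R)\rangle-\alpha_t\big)^2\to0.$$

**Proof.** Put $Y=X^R$ and $c=(1-t)^2/4$. Choose a $1/n$-net $\mathcal N\subset\Omega$ with at most $(3n)^n$ points. For $p=(x,y)\in\mathcal N^2$, let

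$$H_p=x^{\mathrm T}Xx+y^{\mathrm T}Yy+c\sqrt n\,(\langle x,y\rangle-\alpha_t)^2,\qquad \Psi(X,Y)=\max_pH_p .$$

Evaluating at net points nearest to $x(X)$ and $x(Y)$, and using $\mathbb E\|X\|\le n$, we get

$$\mathbb E\Psi(X,Y)\ge2\,\mathbb EF+c\sqrt n\ \mathbb E\big(\langle x(X),x(Y)\rangle-\alpha_t\big)^2-O(1).$$

By (8), it is enough to prove

$$\mathbb E\Psi(X,Y)\le2\sqrt{2n}+o(\sqrt n). \tag{10}$$

*Step 1: passing to Gaussian matrices.* Let $\Psi_\beta=\beta^{-1}\log\sum_p e^{\beta H_p}$ with $\beta=n^{0.6}$. Then

$$0\le\Psi_\beta-\Psi\le 2n\log(3n)/\beta=o(\sqrt n).$$

Each $H_p$ is affine in $(X_e,Y_e)$, with coefficients in $[0,2\delta^2]$. So the third partial derivatives of $\Psi_\beta$ in these two variables are at most $C\beta^2\delta^6$ in absolute value.

The pairs $(X_e,Y_e)$ are independent and centered, with unit variances and covariance $t$. Replace them one at a time by Gaussian pairs with the same covariance matrix. By Taylor's theorem, $\mathbb E\Psi_\beta$ changes by at most $Cn^2\beta^2\delta^6=Cn^{0.26}$ in all. By Jensen's inequality, adding independent centered diagonals can only increase $\mathbb E\Psi$. So it suffices to prove (10) for two GOE matrices $W,W'$ with entrywise correlation $t$.

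*Step 2: comparison at a given overlap.* This step is a simple zero temperature version of the bounds for coupled systems in [14]. Let $\gamma=n^{-0.1}$, and cover $\mathcal N^2$ by at most $2/\gamma$ nonempty classes

$$\mathcal P_\alpha=\{(x,y)\in\mathcal N^2:\ |\langle x,y\rangle-\alpha|\le\gamma\},\qquad \alpha\in[0,1].$$

Fix a class. Let $g,g'$ be standard normal vectors with coordinatewise correlation $t\alpha$, and put

$$G_p=x^{\mathrm T}Wx+y^{\mathrm T}W'y,\qquad L_p=2\langle g,x\rangle+2\langle g',y\rangle .$$

Since $\mathbb E[(x^{\mathrm T}Wx)(y^{\mathrm T}Wy)]=2\langle x,y\rangle^2$, for $\bar p=(\bar x,\bar y)$ we have

$$\mathbb EG_pG_{\bar p}-\mathbb EL_pL_{\bar p}=\kappa(p,\bar p)-4-4t\alpha^2,$$

where

$$\kappa(p,\bar p)=2\big[(1-\langle x,\bar x\rangle)^2+(1-\langle y,\bar y\rangle)^2+t(\alpha-\langle x,\bar y\rangle)^2+t(\alpha-\langle y,\bar x\rangle)^2\big].$$

Here $\kappa\ge0$, and $\kappa(p,p)\le4\gamma^2$ on $\mathcal P_\alpha$. So within the class,

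$$\mathbb E(G_p-G_{\bar p})^2\le\mathbb E(L_p-L_{\bar p})^2+8\gamma^2.$$

Apply the Sudakov–Fernique inequality to $G_p$ and $L_p+2\gamma\zeta_p$, where the $\zeta_p$ are new independent standard normal variables. This gives

$$\mathbb E\max_{\mathcal P_\alpha}G_p\le\mathbb E\max_{\mathcal P_\alpha}L_p+4\gamma\sqrt{n\log(3n)}, \tag{11}$$

and the last term is $o(\sqrt n)$.

*Step 3: the linear problem.* Put $a=\sqrt{2/n}\,g_+$ and $a'=\sqrt{2/n}\,g'_+$. As $x,y$ are nonnegative unit vectors,

$$L_p\le\sqrt{n/2}\,\big(2+|a|^2+|a'|^2-|x-a|^2-|y-a'|^2\big).$$

Also $\langle x,y\rangle-\langle a,a'\rangle=\langle x-a,y\rangle+\langle a,y-a'\rangle$. By the Cauchy–Schwarz inequality, on $\mathcal P_\alpha$,

$$|x-a|^2+|y-a'|^2\ge\frac{\big(|\alpha-\langle a,a'\rangle|-\gamma\big)_+^2}{1+|a|^2}.$$

The variables $|a|^2$, $|a'|^2$, $\langle a,a'\rangle$ have means $1$, $1$, $f(t\alpha)$, and variances $O(1/n)$. Hence, uniformly in $\alpha$,

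$$\mathbb E\max_{\mathcal P_\alpha}L_p\le2\sqrt{2n}-\sqrt{n/8}\,\big(\alpha-f(t\alpha)\big)^2+o(\sqrt n).$$

On $\mathcal P_\alpha$, the last term of $H_p$ is at most $c\sqrt n(\alpha-\alpha_t)^2+o(\sqrt n)$. By (9), (11) and $1/4<1/\sqrt8$, we obtain

$$\mathbb E\max_{\mathcal P_\alpha}H_p\le2\sqrt{2n}+o(\sqrt n)$$

uniformly in $\alpha$. Finally, $\operatorname{Var}G_p\le8$. By Gaussian concentration, maximizing over the classes adds only $O(\sqrt{\log n})$ to the expectation. This proves (10). □

### Normal approximation

**Lemma 4.** $F-\mathbb EF\Rightarrow N(0,1/2)$.

**Proof.** For $e\notin R$, put

$$\eta_e=X_e-X'_e,\qquad \Delta_e^R=F(X^R)-F(X^{R\cup\{e\}}),\qquad \Delta_e=\Delta^\emptyset_e .$$

Define

$$T_R=\sum_{e\notin R}\Delta_e\Delta_e^R,\qquad T=\frac12\int_0^1t^{-1}\,\mathbb E_R[T_R]\,dt,$$

where $\mathbb E_R$ averages only over the random set $R$ of Lemma 3. Evaluating the beta integrals shows that $T$ is the statistic in equation (1) of Chatterjee [6]. Write $\bar F=F-\mathbb EF$. Lemma 2.4 of [6], after rescaling, states that for $\varphi\in C^2(\mathbb R)$ with bounded second derivative,

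$$\big|\mathbb E[\bar F\varphi(\bar F)]-\mathbb E[T\varphi'(\bar F)]\big|\le\tfrac14\sup|\varphi''|\sum_e\mathbb E|\Delta_e|^3. \tag{12}$$

Since $|\Delta_e^R|\le2\delta^2|\eta_e|$, the last sum is at most $Cn^2\delta^6\to0$. We will show that $T\to1/2$ in $L^1$.

*Step 1: linearizing the differences.* Write $x=x(X)$ and $y=x(X^R)$. For $e=\{i,j\}\notin R$, let

$$b_e=2x_ix_j\eta_e-\Delta_e,\qquad b_e^R=2y_iy_j\eta_e-\Delta_e^R .$$

The vector $x$ remains feasible when $X_e$ is replaced, so $b_e\ge0$. Also $b_e\le4\delta^2|\eta_e|$. For fixed $R$ with $e\notin R$, the pair $(b_e^R,\eta_e)$ has the law of $(b_e,\eta_e)$.

Now $\mathbb E\Delta_e=0$, and $X'_e$ is centered and independent of $x$. So by (8),

$$\sum_e\mathbb Eb_e=\sum_e\mathbb E[2x_ix_jX_e]=\mathbb EF\le C\sqrt n .$$

It follows that

$$\sum_e\mathbb E[|\eta_e|b_e]\le\Big(\sum_e\mathbb Eb_e\Big)^{1/2}\Big(\sum_e\mathbb E[\eta_e^2b_e]\Big)^{1/2}\le Cn^{5/4}\delta .$$

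Put $w_i=x_iy_i$. Then

$$|\Delta_e\Delta_e^R-4w_iw_j\eta_e^2|\le2\delta^2|\eta_e|(b_e+b_e^R).$$

Since $\mathbb P(e\notin R)=t$, we conclude that, uniformly in $t$,

$$\mathbb E\Big|t^{-1}T_R-4t^{-1}\sum_{e\notin R}w_iw_j\eta_e^2\Big|\le Cn^{5/4}\delta^3=Cn^{-0.22}. \tag{13}$$

*Step 2: averaging the weights.* Let $M$ be the symmetric matrix with zero diagonal and entries $M_e=t^{-1}\mathbf 1_{e\notin R}\,\eta_e^2-2$. Then

$$4t^{-1}\sum_{e\notin R}w_iw_j\eta_e^2=4\langle x,y\rangle^2-4|w|^2+2w^{\mathrm T}Mw .$$

The $M_e$ are independent and centered, with $\mathbb EM_e^2\le C/t$ and $\mathbb EM_e^4\le C/t^3$. Hence $\mathbb E\|M\|^4\le\mathbb E\operatorname{tr}M^4\le C(n/t)^3$. Since $|w|^2\le\delta^2$,

$$\mathbb E|w^{\mathrm T}Mw|\le Cn^{-0.23}t^{-3/4},$$

which is integrable in $t$. By (13), Lemma 3 and dominated convergence,

$$T\to2\int_0^1\alpha_t^2\,dt\quad\text{in }L^1 .$$

*Step 3: the integral.* We have $f(s)-sf'(s)=\sqrt{1-s^2}/\pi$. So $t=s/f(s)$ is an increasing change of variable on $[0,1]$, under which $\alpha_t=f(s)$. Thus

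$$\int_0^1\alpha_t^2\,dt=\int_0^1\big(f(s)-sf'(s)\big)\,ds=\frac14 ,$$

and $T\to1/2$ in $L^1$.

Apply (12) to sines and cosines. The characteristic function $\psi_n$ of $\bar F$ satisfies $\psi_n'(s)+s\psi_n(s)/2\to0$, uniformly on bounded intervals. Since $\psi_n(0)=1$, it follows that $\psi_n(s)\to e^{-s^2/4}$. □

## 4. Where is the window when the entries are independent?

Lemma 4 gives the shape of the limit but not its position. The bound (6) fixes the position, because the ratio of two distinct normal densities with equal variances is unbounded.

**Theorem 1.** *For sign-symmetric Wigner matrices $X$,*

$$\lambda(X)-\sqrt{2n}\Rightarrow N(0,1/2).$$

*If the entries have densities, and $k$ is the number of positive coordinates of a maximizer in* (3), *then also $\lambda(X)-2\sqrt k\to0$ in probability, and $(2k-n)/\sqrt n\Rightarrow N(0,1)$.*

**Proof.** Suppose first that the entries have densities. By (6) and (7), $F-\sqrt{2n}$ is tight. By Lemma 4, the numbers $\mu_n=\mathbb EF-\sqrt{2n}$ are therefore bounded.

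Along any subsequence with $\mu_n\to\mu$, Lemma 4 and (7) give $\lambda(X)-\sqrt{2n}\Rightarrow N(\mu,1/2)$. Applying (6) to short intervals, we get

$$e^{-(s-\mu)^2}\le2e^{-s^2}\quad\text{for all real }s.$$

This forces $\mu=0$, which proves the first assertion. Lemma 1 and (5) give $\lambda(X)-2\sqrt k\to0$ in probability, and the limit law of $k$ follows.

In general, replace $X$ by $\sqrt{1-n^{-6}}\,X+n^{-3}W^\circ$, where $W^\circ$ is an independent GOE with its diagonal set to zero. This is a sign-symmetric Wigner matrix whose entries have densities. Its distance from $X$ in operator norm tends to 0 in probability, and $\lambda$ is 1-Lipschitz in that norm. □

**Theorem 2.** *Formula* (2) *holds in Model I.*

**Proof.** Distribution functions converge uniformly when their limit is continuous. So (4) and Theorem 1 give

$$q=\Phi\big(2\sqrt n-2\sqrt{n-1}/r\big)+o(1)$$

uniformly in $r$. The main term here and the one in (2) both increase with $r$. At $r=1+s/\sqrt n$, both tend to $\Phi(2s)$ for each real $s$. Hence their difference tends to 0 uniformly. □

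## 5. What happens when the columns lie on a sphere?

In Model S the entries are dependent. Normalizing Gaussian columns perturbs the matrix by an amount of order 1 in operator norm, which is the width of the window. So Theorem 1 cannot simply be transferred. We use Lemma 2 and a comparison of means instead.

Let $Z$ be a square matrix of independent standard normal entries, and let $\rho_j$ be the length of the off-diagonal part of its $j$th column. Put

$$V_{ij}=\sqrt{n-1}\,Z_{ij}/\rho_j\quad(i\ne j),\qquad V_{jj}=0 .$$

Then $A=-V/\sqrt{n-1}$ follows Model S, and $X=(V+V^{\mathrm T})/\sqrt2$. The matrix $W=(Z+Z^{\mathrm T})/\sqrt2$ is a GOE. The lengths $\rho_j$ and the diagonal of $Z$ are independent of $V$, so

$$\mathbb E[W\mid V]=c_nX,\qquad c_n=\mathbb E\rho_1/\sqrt{n-1}=1-O(1/n). \tag{14}$$

**Lemma 5.** *In Model S, $\mathbb E\big|\ell(X_J)-2\sqrt{|J|}\big|\to0$, uniformly over sets $J$ with $|J|\ge n/4$.*

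**Proof.** Put $m=|J|$. By (5) and the bound $\mathbb E\|W_J\|^2\le Cm^2$, we have $\mathbb E|\ell(W_J)-2\sqrt m|\to0$. Convexity and (14) give $c_n\ell(X_J)\le\mathbb E[\ell(W_J)\mid V]$, so

$$\mathbb E\big(\ell(X_J)-2\sqrt m\big)_+\to0 .$$

It remains to prove $\mathbb E\ell(X_J)\ge2\sqrt m-o(1)$. Let $v\in\mathbb R^J$ be a top unit eigenvector of $W_J$. Then $\ell(W_J)=\sqrt2\,v^{\mathrm T}Z_Jv$ and $\ell(X_J)\ge\sqrt2\,v^{\mathrm T}V_Jv$. So it is enough to show that $\mathbb E[v^{\mathrm T}(V_J-Z_J)v]\to0$.

Put $w=Z_J^{\mathrm T}v$ and $\varepsilon_j=\sqrt{n-1}/\rho_j-1$. Then

$$v^{\mathrm T}(V_J-Z_J)v=\sum_{j\in J}\varepsilon_jv_jw_j-\sum_{j\in J}(1+\varepsilon_j)Z_{jj}v_j^2 . \tag{15}$$

Let $Q=(Z^{\mathrm T}Z)_J-nI$, so that $Q_{jj}=\rho_j^2+Z_{jj}^2-n$. Apply the inequality

$$0\le s^{-1/2}-1+(s-1)/2\le(s-1)^2(1+s^{-1/2})$$

with $s=\rho_j^2/(n-1)$. The moments of the chi-square distribution give, for large $n$,

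$$\varepsilon_j=-\frac{Q_{jj}}{2n}+\theta_j,\qquad \mathbb E\theta_j^4\le Cn^{-4},\qquad \mathbb E(\varepsilon_jZ_{jj})^4\le Cn^{-2}.$$

So $\max_j|\theta_j|$ and $\max_j|\varepsilon_jZ_{jj}|$ have $L^4$ norms $O(n^{-3/4})$ and $O(n^{-1/4})$ respectively. Also $\sum_j|v_jw_j|\le\|Z\|$, and $\|Z\|$ is $O(\sqrt n)$ in every $L^p$. Hence the expectation of (15) is

$$-\frac1{2n}\,\mathbb E\sum_{j\in J}v_jw_jQ_{jj}-\mathbb E\sum_{j\in J}v_j^2Z_{jj}+O(n^{-1/4}). \tag{16}$$

The law of $Z$ is unchanged under conjugation by an orthogonal map of $\mathbb R^J$, extended by the identity. This conjugates $Z_J$ and $Q$, and rotates $v$ and $w$ up to a common sign. We may therefore average the sums in (16) over all orthonormal bases of $\mathbb R^J$. For vectors $a,b$ and a matrix $P$, the fourth moments of a uniform unit vector show that the average of $\sum_ja_jb_jP_{jj}$ is

$$\frac{\langle a,b\rangle\operatorname{tr}P+a^{\mathrm T}(P+P^{\mathrm T})b}{m+2}.$$

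In $L^2$, the quantities $\operatorname{tr}Q$ and $\|Q\|$ are $O(n)$, while $\operatorname{tr}Z_J$, $\|Z_J\|$ and $|w|$ are $O(\sqrt n)$. So each of the first two terms of (16) is $O(n^{-1/2})$. □

**Theorem 3.** *In Model S, $\lambda(X)-\sqrt{2n}\Rightarrow N(0,1/2)$, and formula* (2) *holds. In particular, for $r=1$, the probability that the origin is a local minimum of $h$ tends to $1/2$.*

**Proof.** The event $|S|<n/4$ has exponentially small probability, and $\|X\|\le2n$ always. So Lemma 5 gives $\ell(X_S)-2\sqrt{|S|}\to0$ in $L^1$. Consequently

$$\ell(X_S)-\sqrt{2n}\Rightarrow N(0,1/2),\qquad \mathbb E\ell(X_S)=\sqrt{2n}+o(1).$$

For an upper bound on the mean of $\lambda$ we argue as in [11]. For unit vectors $x,y$,

$$\mathbb E(x^{\mathrm T}Wx-y^{\mathrm T}Wy)^2=4(1-\langle x,y\rangle^2)\le4|x-y|^2.$$

Let $g$ be a standard normal vector. By (14), Jensen's inequality and the Sudakov–Fernique inequality,

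$$c_n\,\mathbb E\lambda(X)\le\mathbb E\lambda(W)\le2\,\mathbb E|g_+|\le\sqrt{2n}.$$

Therefore

$$\int_0^\infty\big[\mathbb P(\lambda(X)>s)-\mathbb P(\ell(X_S)>s)\big]\,ds=\mathbb E\lambda(X)-\mathbb E\ell(X_S)\le o(1).$$

By Lemma 2 the integrand is nonnegative, so the integral is the Wasserstein distance between the two laws. This proves the limit law. Formula (2) follows as in Theorem 2. □

## 6. What does this mean for algorithms?

In [12], $q$ was proposed as a measure of how often an algorithm that stops at the origin of $h$ is mistaken. For large $n$ in their sphere model, declaring the origin a local minimum is right about half of the time. Changing the radius by any fixed percentage, in either direction, makes one answer almost certain.

Outside the window, local search on the normalized problem is informative. Consider Model I with entries having densities. Lemma 1 and (5) show that the values of all local maxima in (3) lie within a tight distance of $\sqrt{2n}$. Suppose $\sqrt n\,|r-1|\to\infty$. Then, with probability tending to 1, every local minimum value of $x^{\mathrm T}Dx$ over nonnegative unit vectors has the sign of $1-r$. A positive local minimum value is of course no certificate of copositivity. For Gaussian matrices, Bandeira, Kunisky and Wein [2] give evidence that efficient certificates cannot asymptotically improve on the eigenvalue bound.

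Two questions remain open here. Inside the window, we do not know whether all local minima have the sign of the global one with probability tending to 1. We also used symmetry of the entries to obtain (6) and (7), and we do not know whether a nonzero third moment moves the center of the window.
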